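\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\V}{\mathcal V}
\newcommand{\ER}{\mathcal E_R}
\newcommand{\FR}{\mathcal F_R}
\newcommand{\PR}{\mathcal P_R}
\newcommand{\Alt}{\mathcal A(c,R)}

\title{Step Less, Converge Faster: Linear rates for Pairwise Frank-Wolfe in Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we improve the convergence theory of the Pairwise Frank-Wolfe (PFW) algorithm for discrete Unbalanced Optimal Transport with a truncated cost and a powerlike entropy of exponent $p$.
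Auricchio, Rinaldi, Salzo and Spisso obtained linear rates for $p\le1$ and $p=2$, and the sublinear rates $O(k^{-2(p-1)/(2-p)})$ for $1<p<2$ and $O(k^{-p/(p-2)})$ for $p>2$.
First, we prove that for $1<p<2$ the same algorithm converges linearly on every instance, provided that its Armijo parameter exceeds $1/2$.
The gradient need not be Lipschitz continuous at the solution, and strict complementarity is not assumed.
We then prove linear convergence for all $p>2$ outside an explicit finite set that depends only on the truncated cost.
A variant that performs two PFW steps per iteration converges linearly for every $p>1$, with no exceptions.
Lastly, we show that neither restriction on plain PFW can be dropped: both sublinear rates are attained, and no threshold smaller than $1/2$ works for all $1<p<2$.
\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport (UOT) compares positive measures whose total masses may differ.
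In the formulation of Liero, Mielke and Savar\'e \cite{LMS}, a plan may have any marginals, and it pays for their deviation from the data $\mu$ and $\nu$ through a Csisz\'ar divergence $\mathrm D_\phi$:
\[
 \min_{\pi\ge0}\ \int c\,d\pi+\mathrm D_\phi(\pi^{(1)}\,|\,\mu)+\mathrm D_\phi(\pi^{(2)}\,|\,\nu).
\]
A standard choice of $\phi$ is the powerlike entropy $\psi_p$, determined by $\psi_p''(t)=t^{p-2}$ and $\psi_p(1)=\psi_p'(1)=0$.
When $p>1$, an optimal plan can ignore some points completely.
This is useful in the presence of outliers, but it is a difficulty for first-order methods: at a vanishing marginal the curvature of $\psi_p$ is infinite if $p<2$ and zero if $p>2$.
We study how much these vanishing marginals slow down the Pairwise Frank-Wolfe (PFW) algorithm.

\subsection{Related Works}

The closest work is that of Auricchio, Rinaldi, Salzo and Spisso \cite{ARSS}, whose formulation and algorithm we adopt.
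They cap the cost at a level $R$, as Pele and Werman \cite{PW} did for the earth mover's distance, compress the capped links, and apply PFW on the resulting polytope.
Their convergence theorem \cite[Theorem~12]{ARSS} bounds the primal gap after $t$ good steps by
\begin{equation}\label{eq:old}
 O\big(t^{-\frac{2(p-1)}{2-p}}\big)\quad\text{if }1<p<2,
 \qquad\qquad
 O\big(t^{-\frac{p}{p-2}}\big)\quad\text{if }p>2.
\end{equation}
It gives a linear rate for $p=2$ and for $p\le1$, using an added barrier when $0<p\le1$.
Earlier, S\'ejourn\'e, Vialard and Peyr\'e \cite{SVP} applied Frank-Wolfe to the dual of one-dimensional UOT.

For smooth objectives, linear convergence of PFW is due to Lacoste-Julien and Jaggi \cite{LJ}.
Beck and Shtern \cite{BS} used Hoffman's error bound \cite{Hoffman} to handle strongly convex functions composed with linear maps.
Rates for Frank-Wolfe variants under H\"olderian error bounds appear in \cite{KAP,WPP}, and under H\"older smoothness in \cite{KAP,ARSS}.
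These analyses bound the progress of each step separately.
Under quadratic growth, they give a linear rate only when the curvature is bounded.

Discrete UOT is also a network flow problem with separable convex costs.
It can therefore be solved by $\varepsilon$-relaxation \cite{BPT}, or by the finitely terminating network simplex of Agazzotti, Chambolle and Royer \cite{ACR}.
Our subject is the rate of PFW, and we claim no advantage in running time over such combinatorial methods.

\subsection{Our Contribution}

We replace both rates in \eqref{eq:old} by linear ones.

First, in Section~\ref{sec:pfw}, we study PFW on an arbitrary polytope, for objectives whose curvature degenerates on some faces.
When $1<p<2$, individual steps can be as poor as the H\"older estimate predicts.
We introduce a potential that bounds the number of such steps at each scale, provided that the Armijo parameter satisfies $\sigma>1/2$.
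This is the main new argument of the paper.

We then turn to UOT in Section~\ref{sec:uot}.
For $p>2$, we show that slow convergence requires $2/(p-1)$ to be an alternating sum of truncated costs along a path.
Together, these facts give our main result, Theorem~\ref{thm:main}: for a fixed truncated cost, unmodified PFW with $\sigma>1/2$ converges linearly for all weights of $\mu$ and $\nu$ and all $p>1$, apart from finitely many values $p>2$.
Theorem~\ref{thm:guided} removes the exceptions, and every assumption on the curvature at zero, by using two PFW steps per iteration.
We also bound the error for the original cost, with a sharp truncation term that does not depend on the number of points.

Finally, in Section~\ref{sec:sharp}, we give instances in the excluded regimes on which the rates \eqref{eq:old} are attained.
As in \cite{ARSS}, our convergence constants depend on the instance, in particular through a Hoffman constant.

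\section{Notation and problem formulation}

\subsection{Basic notation}

We set $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.
The maps $\mathsf P_1$ and $\mathsf P_2$ return the row sums and the column sums of a matrix.
The letters $C$ and $\kappa$ denote positive constants that depend only on the objective, the polytope and the line search parameters.
They may change from line to line unless they carry an index.
We write $A\asymp B$ when $\kappa B\le A\le CB$.

A function $f\colon[0,+\infty[\to\R$ is \emph{admissible} if it is $C^1$ on $[0,+\infty[$ and $C^2$ on $]0,+\infty[$, with $f''>0$.
It has \emph{order} $p>1$ if moreover $f''(t)\asymp t^{p-2}$ on $]0,1]$, and hence on every bounded interval $]0,T]$.

\subsection{Standing assumptions and the compressed problem}

Let $\mu\in\R^n$ and $\nu\in\R^m$ have positive entries, let $c\in\R_+^{n\times m}$, and let $R>0$.

\begin{assumption}\label{ass:phi}
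The entropy $\phi$ is admissible and $\phi(1)=\phi'(1)=0$. We set $\Lambda:=-2\phi'(0)$.
\end{assumption}

For $p>1$, the entropy $\psi_p(t)=\frac{t^p-p(t-1)-1}{p(p-1)}$ satisfies this assumption, has order $p$, and gives $\Lambda=2/(p-1)$.
With $\varphi_a(t)=a\phi(t/a)$, the discrete UOT problem is
\[
 v_c:=\min_{\pi\ge0}F_c(\pi),\qquad
 F_c(\pi)=\pair c\pi+\sum_i\varphi_{\mu_i}((\mathsf P_1\pi)_i)+\sum_j\varphi_{\nu_j}((\mathsf P_2\pi)_j).
\]
Following \cite{ARSS}, put $c^{(R)}_{ij}=\min\{c_{ij},R\}$, $\ER=\{(i,j):c_{ij}<R\}$, $B_0=\sum_{i,j}\max\{\mu_i,\nu_j\}$, and
\begin{align*}
 G_R(\eta,u,w)&=\pair c\eta+R\|u\|_1+\sum_i\varphi_{\mu_i}((\mathsf P_1\eta+u)_i)+\sum_j\varphi_{\nu_j}((\mathsf P_2\eta+w)_j),\\
 \FR&=\{(\eta,u,w)\ge0:\ \eta=0\text{ outside }\ER,\ \|u\|_1=\|w\|_1\},\\
 \PR&=\{(\eta,u,w)\in\FR:\ \|\eta\|_1\le B_0,\ \|u\|_1\le B_0\}.
\end{align*}
We use two facts from that paper.
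By \cite[Theorem~6 and Corollary~2]{ARSS},
\begin{equation}\label{eq:values}
 v_R:=\min_{\PR}G_R=\min_{\FR}G_R=\min_{\pi\ge0}F_{c^{(R)}}(\pi)\le v_c.
\end{equation}
By \cite[Proposition~4]{ARSS}, $\PR$ is the product of two polytopes.
The first has vertices $0$ and $B_0e_{ij}$ for $(i,j)\in\ER$.
The second has vertices $0$ and $B_0(e_i,e_j)$ for $i\in[n]$, $j\in[m]$.

\section{Pairwise Frank-Wolfe with Vanishing Marginals}\label{sec:pfw}

In this section, $P$ is any polytope, $\V$ is its vertex set, and $N=|\V|$.
We minimize over $P$ a function
\begin{equation}\label{eq:F}
 F(z)=\pair bz+\sum_{l=1}^Jf_l(\ell_l(z)),
\end{equation}
where each $\ell_l$ is a linear form that is nonnegative on $P$, and each $f_l$ is admissible with $f_l(0)=f_l'(0)=0$.
We say that $F$ has order $p$ if all the $f_l$ do.

PFW maintains a convex combination $z_k=\sum_{a\in\V}\xi_{k,a}\,a$, and a vertex $a$ is \emph{active} if $\xi_{k,a}>0$.
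It selects
\[
 s_k\in\operatorname*{argmin}_{a\in\V}\pair{\nabla F(z_k)}a,\qquad
 v_k\in\operatorname*{argmax}_{a\text{ active}}\pair{\nabla F(z_k)}a,
\]
with ties broken arbitrarily, and sets $d_k=s_k-v_k$ and $g_k=-\pair{\nabla F(z_k)}{d_k}$.
It then moves a weight $\gamma_k$ from $v_k$ to $s_k$, so that $z_{k+1}=z_k+\gamma_kd_k$.
We use the Armijo rule exactly as in \cite{ARSS}: given $\sigma,\rho\in\,]0,1[$, the step $\gamma_k$ is the first of the numbers $\xi_{k,v_k},\ \rho\,\xi_{k,v_k},\ \rho^2\xi_{k,v_k},\dots$ for which
\begin{equation}\label{eq:armijo}
 F(z_k+\gamma_kd_k)\le F(z_k)-\sigma\gamma_kg_k.
\end{equation}
A step is \emph{full} if $\gamma_k=\xi_{k,v_k}$, and \emph{partial} otherwise.
Let $t_k$ be the number of partial steps among the first $k$.

Write $h(z)=F(z)-\min_PF$ and $h_k=h(z_k)$.
Convexity gives $h_k\le g_k$.
If $g_k=0$, the iterate is optimal and is kept fixed from then on.
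Statements about steps refer to the iterations before this happens.

\subsection{The structure of the minimizers}

Fix a minimizer $z^\star$ and define
\[
 \ell_l^\star=\ell_l(z^\star),\qquad Z=\{l:\ell^\star_l=0\},\qquad
 \theta(z)=\pair{\nabla F(z^\star)}{z-z^\star}.
\]
Then $\theta\ge0$ on $P$.
With $B_l(t)=f_l(t)-f_l(\ell_l^\star)-f_l'(\ell_l^\star)(t-\ell_l^\star)$, we have
\begin{equation}\label{eq:bregman}
 h(z)=\theta(z)+\sum_lB_l(\ell_l(z)).
\end{equation}
By strict convexity of the $f_l$, a point $z\in P$ is optimal if and only if
\begin{equation}\label{eq:optset}
 \theta(z)=0\quad\text{and}\quad\ell_l(z)=\ell_l^\star\ \text{ for all }l.
\end{equation}
In particular, $\nabla F$ is constant on the set of minimizers.
We split the objective as
\[
 F=H+S,\qquad S(z)=\sum_{l\in Z}f_l(\ell_l(z)).
\]
Both parts are convex, and $\nabla S(z^\star)=0$.
For $l\notin Z$, the ratio $B_l(t)/(t-\ell_l^\star)^2$ extends to a positive continuous function on the compact set $\ell_l(P)$.
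Thus \eqref{eq:bregman} gives
\begin{equation}\label{eq:growth}
 \theta(z)+S(z)\le h(z),\qquad \sum_{l\notin Z}|\ell_l(z)-\ell_l^\star|\le C\sqrt{h(z)}\qquad(z\in P).
\end{equation}
Call $z\in P$ \emph{near-optimal} if $\ell_l(z)\ge\ell_l^\star/2$ for all $l$.
For $l\notin Z$, the difference quotients of $f_l'$ on $\ell_l(P)$ are bounded as long as one of the two arguments is at least $\ell_l^\star/2$.
Hence
\begin{equation}\label{eq:lipH}
 \|\nabla H(z')-\nabla H(z)\|\le C\sum_{l\notin Z}|\ell_l(z'-z)|
 \qquad(z\text{ near-optimal},\ z'\in P).
\end{equation}
Let $\V_0=\{a\in\V:\theta(a)=0\}$.
Applying \eqref{eq:lipH} at $z^\star$ and using \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:flat}
 |\pair{\nabla H(z)}{a-a'}|\le C_1\sqrt{h(z)}\qquad(z\in P,\ a,a'\in\V_0).
\end{equation}

The next lemma follows the error bound argument of \cite{BS,LJ}.
It involves the condition that the equations indexed by $Z$ are redundant in \eqref{eq:optset}:
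\begin{equation}\tag{Q}\label{eq:Q}
 z\in P,\quad\theta(z)=0,\quad\ell_l(z)=\ell_l^\star\ \text{ for all }l\notin Z
 \quad\Longrightarrow\quad z\text{ is optimal}.
\end{equation}

\begin{lemma}\label{lem:gap}
If $F$ has order $p\le2$, or if \eqref{eq:Q} holds, then $g_k\ge\kappa_1\sqrt{h_k}$ for all $k$.
\end{lemma}

\begin{proof}
Hoffman's bound \cite{Hoffman} states that the distance from a point of a simplex to a nonempty subset of it defined by linear equations is at most a constant times the residual of those equations.
We apply it in the simplex of weights.

Under \eqref{eq:Q}, the optimal weights are defined by the equations in \eqref{eq:Q}.
Their residual at $\xi_k$ is at most $C\sqrt{h_k}$, by \eqref{eq:growth} and the boundedness of $h$.
If $p\le2$, we use all the equations \eqref{eq:optset}.
The same residual bound holds, because $f_l(t)\ge\kappa t^2$ on $\ell_l(P)$.

In both cases there are optimal weights $\xi^\star$ with $\|\xi_k-\xi^\star\|_1\le C\sqrt{h_k}$.
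The numbers $\pair{\nabla F(z_k)}{a-s_k}$ are nonnegative, and at most $g_k$ when $a$ is active.
Therefore
\[
 h_k\le\sum_a(\xi_{k,a}-\xi^\star_a)\pair{\nabla F(z_k)}{a-s_k}
 \le g_k\sum_a(\xi_{k,a}-\xi_a^\star)_+\le Cg_k\sqrt{h_k}.\qedhere
\]
\end{proof}

\subsection{Step sizes and sufficient decrease}

In a partial step, the trial value $\gamma_k/\rho$ was feasible and was rejected.
By convexity, the directional derivative at that trial point exceeds $-\sigma g_k$, that is,
\begin{equation}\label{eq:reject}
 \pair{\nabla F(z_k+\rho^{-1}\gamma_kd_k)-\nabla F(z_k)}{d_k}>(1-\sigma)g_k.
\end{equation}
We need three preliminary facts.
The first is a counting argument of the kind used in \cite{LJ}, and the third is a face identification property in the spirit of \cite{BRZ,ARSS}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Any $N^N$ consecutive steps include a partial step. Thus $t_k\ge\lfloor k/N^N\rfloor$.
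\item For every $\varepsilon>0$ there is $\iota(\varepsilon)>0$ such that each partial step with $g_k\ge\varepsilon$ decreases $F$ by at least $\iota(\varepsilon)$. Thus $h_k\le\varepsilon$ once $t_k>\max_Ph/\iota(\varepsilon)$.
\item There is an index $k_0$ with $t_{k_0}\le C$ such that, for $k\ge k_0$, the point $z_k$ is near-optimal, and $s_k$ and all active vertices belong to $\V_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Full steps never split a weight.
During a run of full steps, the iterate is determined by assigning each of the initial weights to a vertex.
There are at most $N^N$ assignments, and none is repeated because $F$ decreases strictly.

(ii) Since $\nabla F$ is uniformly continuous on $P$, \eqref{eq:reject} bounds $\gamma_k$ from below when $g_k\ge\varepsilon$.
Now use \eqref{eq:armijo} and $h_k\le g_k$.

(iii) Points with small gap are near-optimal by \eqref{eq:growth}, so we may assume $\V_0\ne\V$.
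Let $\bar\theta$ be the least positive value of $\theta$ on $\V$.
By compactness, there is $0<\varepsilon_0<\iota(\bar\theta/2)$ such that every $z$ with $h(z)\le\varepsilon_0$ is near-optimal and satisfies
\[
 \pair{\nabla F(z)}{a-a'}\ge\bar\theta/2\qquad(a\notin\V_0,\ a'\in\V_0).
\]
Once $h_k\le\varepsilon_0$, we have $s_k\in\V_0$.
If some active vertex is outside $\V_0$, then $v_k\notin\V_0$ and $g_k\ge\bar\theta/2$.
By (ii) the step is full, so it removes $v_k$.
After at most $N$ such steps, all active vertices lie in $\V_0$.
\end{proof}

\subsection{Convergence Rate Guarantees}

Call a vertex \emph{regular} if all the forms $\ell_l$ with $l\in Z$ vanish on it, and \emph{singular} otherwise.
A step is regular if both $s_k$ and $v_k$ are regular, and singular otherwise.

For $p<2$, a singular vertex can receive only a very small weight before its gradient value changes substantially.
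The risk is that PFW repeatedly fills such a vertex from one regular vertex and empties it into another, and never moves weight between these two directly.
We prevent this by pricing all regular vertices at a common intermediate level.
The repricing changes the initial slope of a singular step by at most about $g_k/2$, so the step still decreases the repriced objective when $\sigma>1/2$.
That objective depends only on the small singular weights, and so it cannot decrease for long.

\begin{theorem}\label{thm:general}
Let $F$ be as in \eqref{eq:F}, and assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $F$ has order $p\in\,]1,2[$ and $\sigma>1/2$;
\item $F$ has order $2$, or $F$ has order $p>2$ and \eqref{eq:Q} holds;
\item $Z=\varnothing$.
\end{enumerate}
Then there are $C>0$ and $\vartheta\in\,]0,1[$, independent of the starting point and of the tie-breaking, such that $h_k\le C\vartheta^{t_k}$ for all $k$.
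Moreover, $z_k$ converges to a minimizer $z_\infty$, and $\|z_k-z_\infty\|\le C\sqrt{h_k}$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:Q} is automatic when $Z=\varnothing$, so Lemma~\ref{lem:gap} applies in all three cases.
Together with \eqref{eq:armijo}, it gives
\[
 \gamma_k\le\frac{h_k-h_{k+1}}{\sigma\kappa_1\sqrt{h_k}}\le C\big(\sqrt{h_k}-\sqrt{h_{k+1}}\big).
\]
Since $h_k\to0$, summation proves the last assertion.

In case (b), $\nabla F$ is Lipschitz continuous on $P$.
Then \eqref{eq:reject} gives $\gamma_k\ge\kappa g_k$ in each partial step, whence $h_{k+1}\le(1-\kappa)h_k$.
In case (c) we have $F=H$, and the same argument applies for $k\ge k_0$ by \eqref{eq:lipH}.

It remains to treat case (a).
We consider only indices $k\ge k_0$ and vertices in $\V_0$.
The set $\V_0$ contains a regular vertex, namely any vertex with positive weight in a representation of $z^\star$.
Put $q=p/(p-1)$ and $S_k=S(z_k)$, and let $\lambda_k$ be the total weight of the singular vertices.

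\smallskip
\emph{Step 1: basic estimates.}
We have $\sum_{l\in Z}\ell_l(z_k)\ge\kappa\lambda_k$ and $f_l(t)\asymp t^p$, so
\begin{equation}\label{eq:weight}
 \lambda_k\le CS_k^{1/p}.
\end{equation}
The gradient $\nabla F$ is $(p-1)$-H\"older continuous.
Also, $\pair{\nabla S(z)}a=0$ for every $z\in P$ and every regular $a$, so for a regular step we may replace $F$ by $H$ in \eqref{eq:reject}.
Hence \eqref{eq:reject} and \eqref{eq:lipH} give
\begin{equation}\label{eq:progress}
 \gamma_kg_k\ge\kappa g_k^{q}\ \text{ in a partial step},\qquad
 \gamma_kg_k\ge\kappa g_k^2\ \text{ in a regular partial step}.
\end{equation}
We also claim that
\begin{equation}\label{eq:Sg}
 S_k\le Cg_k^q.
\end{equation}
Assume $S_k>0$.
Since $tf_l'(t)\ge f_l(t)$, we have $\pair{\nabla S(z_k)}{z_k}\ge S_k$.
By averaging and \eqref{eq:weight}, some active singular vertex $a$ satisfies $\pair{\nabla S(z_k)}a\ge S_k/\lambda_k\ge\kappa S_k^{1/q}$.
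Comparing $a$ with a regular vertex and using \eqref{eq:flat}, we find $g_k\ge\kappa S_k^{1/q}-C_1\sqrt{h_k}$.
Lemma~\ref{lem:gap} now yields \eqref{eq:Sg}.

\smallskip
\emph{Step 2: a nonincreasing scale.}
By \eqref{eq:armijo}, the convexity of $H$, and \eqref{eq:flat},
\begin{equation}\label{eq:dS}
 S_{k+1}-S_k\le-\sigma\gamma_kg_k-\gamma_k\pair{\nabla H(z_k)}{d_k}
 \le-\gamma_k\big(\sigma g_k-C_1\sqrt{h_k}\big).
\end{equation}
Call a step \emph{steep} if $\sigma g_k\ge2C_1\sqrt{h_k}$.
A steep step satisfies $S_{k+1}\le S_k-\sigma\gamma_kg_k/2$.
By \eqref{eq:progress} and \eqref{eq:Sg}, there is $\kappa_2\in\,]0,1[$ such that
\begin{equation}\label{eq:steep}
 S_{k+1}\le(1-\kappa_2)S_k\qquad\text{in a steep partial step}.
\end{equation}
If the step is not steep, then $S_k\le Ch_k^{q/2}$ by \eqref{eq:Sg}.
When $s_k$ is regular, no form $\ell_l$ with $l\in Z$ increases, so $S_{k+1}\le S_k$.
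When $s_k$ is singular, we have $\gamma_k\le\lambda_{k+1}$.
Then \eqref{eq:dS}, \eqref{eq:weight} and Young's inequality give
\[
 S_{k+1}\le S_k+CS_{k+1}^{1/p}\sqrt{h_k}\le S_k+\tfrac12S_{k+1}+Ch_k^{q/2}.
\]
Thus there is a constant $M>0$ such that
\begin{equation}\label{eq:notsteep}
 S_{k+1}\le Mh_k^{q/2}\qquad\text{in a step that is not steep}.
\end{equation}
It follows that
\[
 \tau_k:=\max\big\{\sqrt{h_k},\ (S_k/M)^{1/q}\big\}
\]
does not increase in either kind of step.

\smallskip
\emph{Step 3: counting the partial steps at one scale.}
We prove that there are constants $\varepsilon\in\,]0,1/2]$ and $K\in\mathbb N$ such that
\begin{equation}\label{eq:claim}
 k_0\le k_1<k_2,\quad h_{k_2}>(1-\varepsilon)\tau_{k_1}^2
 \quad\Longrightarrow\quad t_{k_2}-t_{k_1}\le K.
\end{equation}
Assume the left-hand side and write $\tau=\tau_{k_1}$.
For $k_1\le k\le k_2$, Lemma~\ref{lem:gap}, Step~2 and \eqref{eq:weight} give
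\begin{equation}\label{eq:window}
 g_k\ge\kappa_1\tau/2,\qquad S_k\le M\tau^q,\qquad\lambda_k\le C\tau^{q-1}.
\end{equation}
Since $h_{k_1}-h_{k_2}<\varepsilon\tau^2$, \eqref{eq:armijo} implies $\sum_{k=k_1}^{k_2-1}\gamma_k\le C\varepsilon\tau$.
So $\nabla H$ changes little on this range, however many steps it contains.
Precisely, set $\beta_a=\pair{\nabla H(z_{k_1})}a$.
By \eqref{eq:lipH},
\begin{equation}\label{eq:drift}
 |\pair{\nabla H(z_k)}a-\beta_a|\le\Delta:=C_2\varepsilon\tau\qquad(a\in\V_0,\ k_1\le k\le k_2),
\end{equation}
where $C_2$ does not depend on $\varepsilon$.
We now fix $\varepsilon$ so that $12C_2\varepsilon\le(\sigma-\frac12)\kappa_1$.
Then
\begin{equation}\label{eq:small}
 3\Delta\le\tfrac12(\sigma-\tfrac12)g_k.
\end{equation}
Define
\begin{gather*}
 L=\min\{\beta_a:a\in\V_0\text{ regular}\},\\
 U_k=\max\big(\{L+2\Delta\}\cup\{\beta_a:a\text{ regular},\ \xi_{k,a}>0\}\big),
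 \qquad \omega_k=\tfrac12(U_k-L)\ge0.
\end{gather*}
Recall that $\pair{\nabla F(z_k)}a=\pair{\nabla H(z_k)}a$ for regular $a$.
If $s_k$ is regular, its minimality and \eqref{eq:drift} give $\beta_{s_k}\le L+2\Delta$.
Since $s_k$ is the only vertex that can become active, $\omega_k$ is nonincreasing.
Moreover, \eqref{eq:drift}, the definition of $g_k$, and \eqref{eq:flat} give
\begin{equation}\label{eq:omega}
 \omega_k\le\tfrac12g_k+\Delta,\qquad\omega_{k_1}\le C\tau.
\end{equation}
Consider the potential and its corrected increment
\[
 \Phi_k=S_k+\sum_{a\text{ singular}}\xi_{k,a}(\beta_a-L),\qquad
 \Xi_k=\Phi_{k+1}-\Phi_k-\omega_k(\lambda_{k+1}-\lambda_k).
\]
By \eqref{eq:flat} and \eqref{eq:window}, $|\Phi_k|\le C\tau^q$.
A regular step changes neither $S$ nor the singular weights, so it has $\Xi_k=0$.
For any step, expanding the definition gives
\begin{align*}
 \Xi_k={}&S_{k+1}-S_k+\gamma_k(\beta_{s_k}-\beta_{v_k})\\
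 &+\gamma_k(L+\omega_k-\beta_{s_k})\mathbf 1_{\{s_k\text{ regular}\}}
  +\gamma_k(\beta_{v_k}-L-\omega_k)\mathbf 1_{\{v_k\text{ regular}\}}.
\end{align*}
The first line is at most $\gamma_k(-\sigma g_k+2\Delta)$, by \eqref{eq:drift} and the first inequality in \eqref{eq:dS}.
Each term in the second line is at most $\gamma_k\omega_k$, by the definitions of $L$ and $U_k$.
In a singular step, at most one of these two terms is present.
Hence \eqref{eq:omega} and \eqref{eq:small} give
\[
 \Xi_k\le\gamma_k\big(-(\sigma-\tfrac12)g_k+3\Delta\big)\le-\tfrac12(\sigma-\tfrac12)\gamma_kg_k
 \qquad\text{in a singular step}.
\]
Thus $\Xi_k\le0$ in every step.
By \eqref{eq:progress} and \eqref{eq:window}, $\Xi_k\le-\kappa\tau^q$ in every singular partial step.

On the other hand, $\omega_k$ is nonnegative and nonincreasing, so summation by parts yields
\[
 \sum_{k=k_1}^{k_2-1}\omega_k(\lambda_{k+1}-\lambda_k)
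 \le\omega_{k_2-1}\lambda_{k_2}+\sum_{k=k_1+1}^{k_2-1}(\omega_{k-1}-\omega_k)\lambda_k
 \le\omega_{k_1}\max_{k_1\le k\le k_2}\lambda_k\le C\tau^q.
\]
Consequently $\sum_{k=k_1}^{k_2-1}\Xi_k\ge-C\tau^q$, and there are at most $C$ singular partial steps.
Each regular partial step decreases $h$ by at least $\kappa\tau^2$, by \eqref{eq:armijo}, \eqref{eq:progress} and \eqref{eq:window}.
Since $h_{k_1}\le\tau^2$, there are at most $C$ of these as well.
This proves \eqref{eq:claim}.

\smallskip
\emph{Step 4: conclusion.}
Start from any $k_1\ge k_0$.
By \eqref{eq:claim}, after $K+1$ partial steps the primal gap is at most $(1-\varepsilon)\tau_{k_1}^2$.
Let $k$ be the next partial step.
Using \eqref{eq:steep} if it is steep, and \eqref{eq:notsteep} otherwise, we get
\[
 \tau_{k+1}\le\max\big\{(1-\varepsilon)^{1/2},\ (1-\kappa_2)^{1/q}\big\}\,\tau_{k_1}.
\]
So $\tau_k$ contracts by a fixed factor every $K+2$ partial steps.
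Since $h_k\le\tau_k^2$, $\tau_{k_0}\le C$ and $t_{k_0}\le C$, the proof is complete.
\end{proof}

\section{Application to UOT problems}\label{sec:uot}

Up to an additive constant, $G_R$ has the form \eqref{eq:F} on $P=\PR$.
The forms $\ell_l$ are the $n+m$ entries of $\mathsf P_1\eta+u$ and $\mathsf P_2\eta+w$, so each index $l$ is a row or a column.
If its reference weight is $a$, then
\[
 f_l(t)=\varphi_a(t)-a\phi(0)-\phi'(0)t,
\]
and $f_l$ has order $p$ whenever $\phi$ does.
The linear part is $\sum_{i,j}(c_{ij}-\Lambda)\eta_{ij}+(R-\Lambda)\|u\|_1$.
The set $Z$ consists of the rows and columns that carry no mass at optimality.

\subsection{Alternating paths and linear convergence}

Let $\Alt$ be the finite set of all the numbers
\[
 \sum_{r=0}^{T}c^{(R)}_{i_rj_r}-\sum_{r=1}^{T}c^{(R)}_{i_rj_{r-1}},
\]
where $T\ge0$, the rows $i_0,\dots,i_T$ are distinct, and the columns $j_0,\dots,j_T$ are distinct.
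This set does not depend on the weights $\mu,\nu$ or on $\phi$.

\begin{lemma}\label{lem:path}
If $\Lambda\notin\Alt$, then $G_R$ satisfies \eqref{eq:Q} on $\PR$.
\end{lemma}

\begin{proof}
Let $a_i$ and $b_j$ be the values $f_l'(\ell_l^\star)$ for row $i$ and column $j$.
They vanish on $Z$.
The cone $\FR$ is generated by the vectors $e_{ij}$, $(i,j)\in\ER$, in the variable $\eta$, and by the vectors $(e_i,e_j)$ in the variables $(u,w)$.
On these generators, $\nabla G_R(z^\star)$ takes the values
\[
 c_{ij}-\Lambda+a_i+b_j\qquad\text{and}\qquad R-\Lambda+a_i+b_j,
\]
respectively.
By \eqref{eq:values}, $z^\star$ is optimal on the whole cone.
Hence these values are nonnegative and $\theta(z)=\pair{\nabla G_R(z^\star)}z$.

To $z=(\eta,u,w)$ we associate the plan $\pi=\eta+uw^\top/\|u\|_1$, or $\pi=\eta$ if $u=0$.
Its marginals are the numbers $\ell_l(z)$, and its two summands give the coefficients of $z$ on the generators.
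If $\theta(z)=0$ and $\pi_{ij}>0$, then a generator attached to $(i,j)$ has value zero.
This must be the smallest value attached to $(i,j)$, so
\begin{equation}\label{eq:tight}
 c^{(R)}_{ij}+a_i+b_j=\Lambda.
\end{equation}
The same holds on the support of the plan $\pi^\star$ associated with $z^\star$.

Suppose that $z$ satisfies the premises of \eqref{eq:Q} and is not optimal.
Regard $\pi-\pi^\star$ as a flow that goes from row $i$ to column $j$ where the entry is positive, and in the opposite direction where it is negative.
The flow is conserved outside $Z$.
Its net outflow is $\ell_l(z)\ge0$ at a row $l\in Z$, and $-\ell_l(z)\le0$ at a column $l\in Z$.
By \eqref{eq:optset}, these numbers are not all zero.
Decomposing the flow into paths and cycles, we find a simple path $i_0,j_0,i_1,j_1,\dots,i_T,j_T$ from a row in $Z$ to a column in $Z$.
All its edges satisfy \eqref{eq:tight}.
Add these equations with alternating signs.
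The interior potentials cancel and $a_{i_0}=b_{j_T}=0$, so $\Lambda\in\Alt$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\phi=\psi_p$ with $p>1$, or more generally let $\phi$ satisfy Assumption~\ref{ass:phi} and have order $p$.
Apply PFW with the Armijo rule to $G_R$ on $\PR$, from any starting point.
Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $1<p<2$ and $\sigma>1/2$;
\item $p=2$, or $p>2$ and $\Lambda\notin\Alt$.
\end{enumerate}
Then there are $C>0$ and $\vartheta\in\,]0,1[$ such that
\[
 G_R(z_k)-v_R\le C\vartheta^{t_k}\qquad(k\ge0).
\]
Both the values and the iterates converge linearly in the total number $k$ of iterations.
In particular, for fixed $c$, $R$ and $\sigma>1/2$, convergence with $\phi=\psi_p$ is linear for all $\mu,\nu$ and all $p>1$ outside the finite set
\[
 \{1+2/A:\ A\in\Alt,\ 0<A<2\}.
\]
\end{theorem}

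\begin{proof}
Apply Theorem~\ref{thm:general}, together with Lemma~\ref{lem:path} when $p>2$.
Lemma~\ref{lem:basic}(i) converts the rate in $t_k$ into a rate in $k$.
For the last statement, recall that $\Lambda=2/(p-1)$.
\end{proof}

\begin{remark}
For fixed $p>2$, the excluded pairs $(c,R)$ lie in finitely many affine hyperplanes, because the coefficients of each alternating sum add up to one.
The passage from $t_k$ to $k$ loses a large combinatorial factor, as does the passage from good steps to iterations in \cite{LJ,ARSS}.
We have not tried to reduce it.
\end{remark}

\subsection{A variant without exceptional cases}

By \eqref{eq:growth}, every $l\in Z$ satisfies $f_l(\ell_l(z_k))\le h_k\le g_k$.
Thus the computable inequality $f_l(\ell_l(z_k))>g_k$ certifies that $l\notin Z$.
This is a gap-based safe test in the sense of \cite{NFGS}.
Tests that certify nonzero coordinates appear in \cite{GHE}, and safe screening for UOT in \cite{SFK}.

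For a set $I$ of rows and columns, let
\[
 \PR(I)=\{z\in\PR:\ \ell_l(z)=0\text{ for all }l\notin I\}.
\]
This is a face of $\PR$ that contains $0$.
Its linear minimization oracle is that of $\PR$, restricted to $I$.
\emph{Guided PFW} starts with $I=\varnothing$, any $z_0\in\PR$, and $z_0'=0$.
At iteration $k$ it does the following.
\begin{enumerate}
\item Take one PFW step from $z_k$ on $\PR$, obtaining $g_k$ and $z_{k+1}$.
\item Add to $I$ every $l$ such that $f_l(\ell_l(z_k))>g_k$.
\item Take one PFW step from $z_k'$ on $\PR(I)$, obtaining $z_{k+1}'$.
\end{enumerate}
A step with zero gap leaves its iterate unchanged.
The faces only grow, so the representation of $z_k'$ remains valid.

\begin{theorem}\label{thm:guided}
Let $\phi$ be any entropy satisfying Assumption~\ref{ass:phi}, for example $\psi_p$ with any $p>1$.
For all $c,R,\mu,\nu$ and all $\sigma,\rho\in\,]0,1[$, the set $I$ equals the complement of $Z$ after finitely many iterations.
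Moreover, there are $C>0$ and $\vartheta\in\,]0,1[$ such that $G_R(z_k')-v_R\le C\vartheta^k$ for all $k$.
\end{theorem}

\begin{proof}
No index of $Z$ ever enters $I$.
If $l\notin Z$, then $f_l(\ell_l(z_k))\to f_l(\ell_l^\star)>0$ by \eqref{eq:growth}, while $\liminf_kg_k=0$ by Lemma~\ref{lem:basic}(i)--(ii).
Hence $l$ eventually enters $I$.

From some iteration on, $z_k'$ is therefore an ordinary PFW sequence on a fixed face that contains all the minimizers.
On this face the terms with $l\in Z$ vanish identically and can be removed from \eqref{eq:F}.
All the remaining forms are positive at optimality.
Theorem~\ref{thm:general}(c) and Lemma~\ref{lem:basic}(i) give the rate.
\end{proof}

\subsection{Reconstruction for the original cost}

We recover a plan by discarding the residuals $(u,w)$, as in \cite{ARSS}.
The resulting error is controlled by the total masses $|\mu|=\|\mu\|_1$ and $|\nu|=\|\nu\|_1$ alone.

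\begin{proposition}\label{prop:trunc}
Let $\phi=\psi_p$ with $p>1$, and set
\[
 \Gamma_R=\frac{p-1}{p}\left(\frac{p-1}{|\mu|^{1-p}+|\nu|^{1-p}}\right)^{\frac1{p-1}}(\Lambda-R)_+^{\frac p{p-1}}.
\]
Every $z=(\eta,u,w)\in\FR$ satisfies $F_c(\eta)\le G_R(z)+\Gamma_R$.
Consequently,
\[
 0\le F_c(\eta)-v_c\le G_R(z)-v_R+\Gamma_R
 \qquad\text{and}\qquad v_c-v_R\le\Gamma_R.
\]
The last inequality is an equality whenever $c_{ij}\ge\Lambda$ for all $i,j$.
\end{proposition}

\begin{proof}
Let $t=\|u\|_1$.
By convexity, $\varphi_{\mu_i}(r)-\varphi_{\mu_i}(r+u_i)\le\varphi_{\mu_i}(0)-\varphi_{\mu_i}(u_i)$ for all $r\ge0$.
By Jensen's inequality, $\sum_i\varphi_{\mu_i}(u_i)\ge\varphi_{|\mu|}(t)$.
Treating the columns in the same way, we get
\begin{align*}
 F_c(\eta)-G_R(z)&\le(|\mu|+|\nu|)\phi(0)-\varphi_{|\mu|}(t)-\varphi_{|\nu|}(t)-Rt\\
 &=(\Lambda-R)t-\frac{|\mu|^{1-p}+|\nu|^{1-p}}{p(p-1)}\,t^p.
\end{align*}
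The maximum over $t\ge0$ is $\Gamma_R$, and the consequences follow from \eqref{eq:values}.
If all $c_{ij}\ge\Lambda$, then $\nabla F_c(0)\ge0$ and $v_c=F_c(0)$.
The displayed estimate is an equality for $z=(0,t\mu/|\mu|,t\nu/|\nu|)$, so $v_c-v_R\ge\Gamma_R$.
\end{proof}

Thus, for a fixed $R$, Theorems~\ref{thm:main} and~\ref{thm:guided} produce a plan with error at most $\varepsilon+\Gamma_R$ in $O(\log(1/\varepsilon))$ iterations.
The term $\Gamma_R$ vanishes for $R\ge2/(p-1)$.

\section{Sharpness of the Assumptions}\label{sec:sharp}

We now show that the conditions in Theorem~\ref{thm:main} cannot be omitted.
Both examples use $\phi=\psi_p$ and the squared distance on the real line.
We write $D(t)=t^p/p-t+1-1/p$, so that $D(1)=D'(1)=0$.

\begin{theorem}\label{thm:slow1}
Let $1<p<2$ and suppose that $p(1-\sigma)\rho^{p-1}>1$.
There are an instance with $n=2$, $m=1$ and a starting point for which PFW meets no ties and
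\[
 G_R(z_k)-v_R=\Theta\big(k^{-\frac{2(p-1)}{2-p}}\big).
\]
\end{theorem}

\begin{proof}
Put $\alpha=p-1$ and $\varepsilon=1/p-\sigma$.
The hypothesis gives $\sigma<1-1/p<1/p$, so $0<\varepsilon<1$.
Take
\[
 \mu=\big((2-\varepsilon)^{-1/\alpha},\,1\big),\qquad\nu=\varepsilon^{-1/\alpha},\qquad R=(2-\varepsilon)/\alpha.
\]
Place the two rows at $0$ and $\sqrt R$, and the column at $0$.
Then $\ER=\{(1,1)\}$ and $B_0>2$.
On the face $u_1=0$, write $x=u_2$ and $y=\eta_{11}$.
Up to a constant, $\alpha G_R$ equals
\[
 f(x,y)=x^p/p+(2-\varepsilon)D(y)+\varepsilon D(x+y).
\]
The derivative of $\alpha G_R$ along the remaining generator $(e_1,e_1)$ is $\partial_yf+2-\varepsilon$, which is positive near $(0,1)$.
So $(0,1)$ is optimal, and the oracle never uses that generator near this point.
Only the vertices $0$, $X=(B_0,0)$, $Y=(0,B_0)$ and $X+Y$ matter.
Multiplying the objective by $\alpha$ does not affect the algorithm.

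Start at $(0,1-\delta)$ with active vertices $0$ and $Y$.
We follow two steps, with asymptotic notation referring to $\delta\downarrow0$.
Set $a=2(1-(1-\delta)^\alpha)\asymp\delta$ and $\beta=(1+\varepsilon/2)a$.

\emph{First step.}
Here $\partial_yf=-a$ and $\partial_xf=-\varepsilon a/2$, so weight moves from $0$ to $X+Y$.
We have
\[
 f(t,1-\delta+t)-f(0,1-\delta)=-\beta t+t^p/p+O(t^2),
\]
with a nonnegative remainder.
By convexity, the lengths $t$ that pass the Armijo test form an interval $[0,\bar t\,]$, and $\bar t^{\,\alpha}=(1+o(1))p(1-\sigma)\beta$.
The first trial length exceeds $1$, so the accepted length satisfies $\rho\bar t<t\le\bar t$.
By hypothesis, there is a fixed $\chi>0$ such that, for small $\delta$,
\[
 t\asymp\delta^{1/\alpha}=o(\delta)\qquad\text{and}\qquad t^\alpha\ge(1+\chi)\beta.
\]

\emph{Second step.}
At $(t,1-\delta+t)$ we have $\partial_yf=-(1+o(1))a$ and $\partial_xf=t^\alpha-(1+o(1))\varepsilon a/2$.
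Thus $\partial_xf+\partial_yf>0>\partial_yf$, and weight moves from $X+Y$ to $Y$.
The full step sets $x$ to zero and leaves $y$ fixed.
Along it, $-\varepsilon a/2\le\varepsilon D'(x+y)\le0$.
Since $t^\alpha\ge a$, the decrease is at least
\[
 t^p/p-\varepsilon at/2\ge(1/p-\varepsilon/2)t^p\ge\sigma t^p\ge\sigma t\,\partial_xf(t,1-\delta+t).
\]
The full step is therefore accepted.

We are back in the initial configuration, with $\delta$ replaced by $\delta-t$.
For small $\delta_0$ the pattern repeats forever, and $\delta_j-\delta_{j+1}\asymp\delta_j^{1/\alpha}$.
The increments of $\delta_j^{1-1/\alpha}$ then lie between two positive constants, so $\delta_j=\Theta(j^{-\alpha/(1-\alpha)})$.
Since $h_{2j}\asymp\delta_j^2$ and $h_k$ is monotone, the claim follows.
\end{proof}

\begin{remark}[The threshold $1/2$]
For every $\sigma<1/2$, the hypothesis of Theorem~\ref{thm:slow1} holds when $p$ is close to $2$ and $\rho$ is close to $1$.
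Hence $1/2$ cannot be replaced by a smaller constant in Theorem~\ref{thm:main}(i).
Also, $p\,2^{1-p}>1$ for all $1<p<2$, so step halving with a sufficiently small $\sigma$ is slow in the worst case.
For a fixed $p$, we leave open the range $1-1/p\le\sigma\le1/2$.
\end{remark}

The second example has $\Lambda\in\Alt$, and no choice of the Armijo parameters restores a linear rate.
Its proof is in Appendix~\ref{app:slow}.

\begin{theorem}\label{thm:slow2}
Let $p>2$, $d=(p-1)^{-1/2}$, $\mu=\delta_{-d}+\delta_0$, $\nu=\delta_0+\delta_d$, and $R=3/(p-1)$.
For all $\sigma,\rho\in\,]0,1[$, there is a starting point for which PFW satisfies
\[
 G_R(z_k)-v_R=\Omega\big(k^{-\frac p{p-2}}\big).
\]
\end{theorem}

\appendix

\section{Proof of the lower bound for $p>2$}\label{app:slow}

\begin{proof}[Proof of Theorem~\ref{thm:slow2}]
The derivative of $G_R$ along each generator $(e_i,e_j)$ is at least $R-\Lambda>0$.
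Hence the minimizers have $u=w=0$, and a run started with $u=w=0$ keeps these variables at zero.
The set $\ER$ consists of the pairs of points $(-d,0)$, $(0,0)$ and $(0,d)$.
Denote their masses by $x$, $y$ and $x'$.
The algorithm then runs on the simplex $\{x,y,x'\ge0,\ x+y+x'\le4\}$, and a direct computation gives
\[
 f:=(p-1)(G_R-v_R)=T+E,\qquad T=\frac{x^p+(x')^p}{p},\qquad E=D(x+y)+D(y+x').
\]
We compute the gaps $g_k$ for $f$, since rescaling does not affect the algorithm.

Put $\zeta=x+x'$, and start at $x=x'=\zeta_0/2$, $y=1-\zeta_0/2$, with $\zeta_0>0$ small.
On the corresponding sublevel set we have $\zeta\le\zeta_0$, the coordinate $y$ is close to $1$, and
\begin{equation}\label{eq:local}
 \|\nabla T\|\le C\zeta^{p-1},\qquad
 \|\nabla E\|\asymp\sqrt E\asymp|x+y-1|+|y+x'-1|.
\end{equation}
Here and below, constants do not depend on $\zeta_0$.
Every difference of two distinct vertices changes $x+y$ or $y+x'$, so $f$ is strongly convex along each step, with a uniform modulus.
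Thus $0\ge f(z_{k+1})-f(z_k)\ge-\gamma_kg_k+\kappa\gamma_k^2$, which gives
\begin{equation}\label{eq:short}
 \gamma_k\le Cg_k.
\end{equation}
We show by induction that
\begin{equation}\label{eq:valley}
 \zeta_k>0\qquad\text{and}\qquad E_k\le A^2\zeta_k^{2p-2}.
\end{equation}
The proof uses a threshold $M$.
We choose first $M$, then $A$, and finally $\zeta_0$.
Since $E_0=0$, \eqref{eq:valley} holds for $k=0$.

Assume \eqref{eq:valley} at step $k$.
Then $|x_k-x_k'|\le CA\zeta_k^{p-1}<\zeta_k$ for small $\zeta_0$, so all four vertices are active.
It follows that $g_k\asymp\|\nabla f(z_k)\|$.
By \eqref{eq:local} and \eqref{eq:short}, again for small $\zeta_0$,
\begin{equation}\label{eq:crawl}
 |\zeta_{k+1}-\zeta_k|\le C\gamma_k\le C(A+1)\zeta_k^{p-1}\le\zeta_k/2.
\end{equation}
In particular, $\zeta_{k+1}>0$.

\emph{Case one: $g_k>M\zeta_k^{p-1}$.}
By \eqref{eq:armijo} and the convexity of $T$,
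\[
 E_{k+1}-E_k\le-\sigma\gamma_kg_k+C\gamma_k\zeta_k^{p-1}\le-\gamma_k\zeta_k^{p-1},
\]
where we fix $M$ large enough for the last inequality to hold.
By convexity of $\zeta\mapsto\zeta^{2p-2}$,
\[
 A^2\big(\zeta_k^{2p-2}-\zeta_{k+1}^{2p-2}\big)\le CA^2\zeta_k^{2p-3}\gamma_k\le\gamma_k\zeta_k^{p-1},
\]
provided that $CA^2\zeta_0^{p-2}\le1$.
Adding the two estimates gives \eqref{eq:valley} at step $k+1$.

\emph{Case two: $g_k\le M\zeta_k^{p-1}$.}
By \eqref{eq:local} and $g_k\asymp\|\nabla f(z_k)\|$, we have $\sqrt{E_k}\le C(M+1)\zeta_k^{p-1}$.
Using \eqref{eq:local}, \eqref{eq:short} and $\zeta_k\le2\zeta_{k+1}$, we obtain
\[
 \sqrt{E_{k+1}}\le C\big(\sqrt{E_k}+\gamma_k\big)\le C_3(M+1)\zeta_{k+1}^{p-1},
\]
with $C_3$ independent of $A$.
The choice $A=C_3(M+1)$ closes the induction.

Thus \eqref{eq:crawl} holds for every $k$.
It implies $\zeta_{k+1}^{2-p}\le\zeta_k^{2-p}+C$, so $\zeta_k\ge(\zeta_0^{2-p}+Ck)^{-1/(p-2)}$.
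Since $f\ge T\ge\kappa\zeta^p$, the claim follows.
\end{proof}

\end{document}
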